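\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\A{{\mathcal A}}
\def\B{{\mathcal B}}
\def\F{{\mathcal F}}
\def\ES{{\mathrm{ES}}}
\def\Var{{\mathrm{Var}}}

\title{Liquidity risk, diversification, and Gaussian approximation of maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We compare the risk of a maximum of sums of independent random variables with that of the corresponding Gaussian maximum, with no assumption on the covariance. For a maximum of $N$ shifted sums whose centered summands are bounded by $b$, the expected shortfalls at level $\alpha$ differ by at most a constant times $b\log(eN/\alpha)$, up to one factor which is logarithmic in the variance. For the mean, this is optimal up to that factor. The estimate transfers to liquidity risk profiles under all law invariant, lower semicontinuous convex risk measures. When the increments of the summands satisfy a Bernstein-type condition with respect to a metric on the index set, we prove a Sudakov--Fernique inequality in which neither process need be Gaussian. Its price is a dilation by $1+\epsilon$ and an additive term $C\gamma_1/\epsilon$, where $\gamma_1$ is Talagrand's functional. Applications include an $O(\log D)$ error term for the maximum cut of a random graph of average degree $D$, and the exact worst-case rate of convergence of the expected supremum of an empirical process, for bounded classes with sup-norm entropy exponent in $(3/2,2)$.
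\end{abstract}

\maketitle

\section{Introduction}

This paper asks how accurately a Gaussian model describes the liquidity risk of an option on a large number of assets. We use the framework of Lacker \cite{lacker}. A \emph{risk measure} is a convex, increasing, cash additive functional $\rho : L^1 \to (-\infty,\infty]$ with $\rho(0)=0$, and the \emph{liquidity risk profile} of a loss $X$ is the curve $(\rho(\lambda X))_{\lambda \ge 0}$.

Two results of \cite{lacker} motivate our work. The first bounds the profiles of Lipschitz options in terms of those of calls and puts, for a class of shortfall risk measures and up to unspecified constants. The second bounds the profile of a function of independent risks, provided that $\rho$ has a time consistency property which that paper finds to be rare. One would like a statement which holds for all law invariant risk measures and which identifies the profile without losing a constant factor. The central limit theorem suggests what the answer should be. The difficulty is that the number of assets may be much larger than the number of independent sources of risk.

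Let $S=X^1+\cdots+X^n$ be a sum of independent centered random vectors indexed by a set $T$ with $N$ elements. Let $G$ be the centered Gaussian vector with the same covariance. For arbitrary constants $c_t$, set
\begin{equation}\label{def:M}
M=\max_{t\in T}(S_t+c_t),\qquad M^G=\max_{t\in T}(G_t+c_t).
\end{equation}
Every convex, piecewise linear payoff has this form. Suppose that $|X^i_t|\le b$ and $\Var(S_t)\le\sigma^2$. Our first result, Theorem \ref{th:finite}, states that the expected shortfalls at every level $\alpha\in(0,1]$ satisfy
\begin{equation}\label{intro:finite}
|\ES_\alpha(M)-\ES_\alpha(M^G)|\le 12\,bH\Big(6+\log^+\frac{\sigma^2}{b^2H}\Big),\qquad H=\log\frac{eN}{\alpha}.
\end{equation}
Since the level is arbitrary, this yields upper and lower bounds on the whole liquidity risk profile of $M$ (Corollary \ref{co:profile}). In the usual normalization $b=n^{-1/2}$, and for $N\ge2$, the case $\alpha=1$ reads
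\begin{equation}\label{intro:mean}
|\E M-\E M^G|\le C\,\frac{\log N}{\sqrt n}\,\log\Big(e+\frac{n}{\log N}\Big).
\end{equation}
Here and below, $C$ is a universal constant which may change from line to line. We will see that the factor $n^{-1/2}\log N$ cannot be improved.

The standard approach to such bounds is Lindeberg's method applied to a softened maximum \cite{chatterjee,cck13}. It gives the order $n^{-1/6}(\log N)^{2/3}$ in \eqref{intro:mean}, and $n^{-1/4}(\log N)^{3/4}$ when third moments vanish. See \cite{talagrand-gibbs} for an early comparison of Bernoulli and Gaussian averages along these lines. There is also a large literature on the Kolmogorov distance between $M$ and $M^G$. Up to logarithmic factors, the rate $n^{-1/4}$ is obtained in \cite{cckk} and the rate $n^{-1/2}$, for nondegenerate covariances, in \cite{cck23}; see \cite{rectangles} for recent work on the optimal rate. That distance, however, is in general no smaller than $(\log^3N/n)^{1/2}$ \cite{fang-koike}. In contrast, the right side of \eqref{intro:mean} is small relative to the natural scale $\sqrt{\log N}$ as soon as $\log N=o(n)$. This is the regime of sparse combinatorial optimization. For instance, \eqref{intro:finite} improves the error term in the formula of Dembo, Montanari and Sen \cite{dms} for the maximum cut of a random graph of average degree $D$ from $o(\sqrt D)$ to $O(\log D)$.

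Cardinality is a poor measure of complexity when many of the positions $S_t$ are nearly the same. Our second result replaces it with Talagrand's functional $\gamma_1(T,d)$. Here $d$ is a metric such that each spread $X^i_s-X^i_t$ has standard deviation at most $d(s,t)$ and has an entropic profile bounded by $\lambda^2\Var(X^i_s-X^i_t)$ for $|\lambda|\le 1/d(s,t)$. It suffices that $|X^i_s-X^i_t|\le d(s,t)$. Let $S$ and $S'$ be two sums of this kind, with $\Var(S_s-S_t)\le\Var(S'_s-S'_t)$ for all $s,t$. Theorem \ref{th:comparison} shows that
\begin{equation}\label{intro:sf}
\E\max_{t}(S_t+c_t)\le\E\max_t\big((1+\epsilon)S'_t+c_t\big)+\frac{C}{\epsilon}\gamma_1(T,d),\qquad 0<\epsilon\le1,
\end{equation}
together with a corresponding inequality for liquidity risk profiles. Either process may be Gaussian.

Two classical results of Talagrand \cite{talagrand-book} are the chaining bound $\E\max S_t\le C(\E\max G_t+\gamma_1)$ and, for Bernoulli processes, the reverse bound $\E\max G_t\le C(\E\max S_t+\gamma_1)$. For the sums considered here, \eqref{intro:sf} gives both with leading constant $1+\epsilon$. Among comparisons in convex order, van Handel \cite{vanhandel} shows that a subgaussian vector is dominated by a universal multiple of a Gaussian one. Dimensional obstructions under Bernstein's condition are found in \cite{khribch}, and two-sided comparisons for sums of conditionally log-concave vectors are studied in \cite{reverse}.

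Both proofs replace the maximum by an auxiliary risk measure on $T$ and show that its profile, relative to \emph{any} initial position, is nearly quadratic once the marginal price is subtracted. For \eqref{intro:finite} we average the entropic risk measure over a Gaussian initial position. Its marginal prices are then log-concave, which bounds third derivatives by a Fisher information. The latter is controlled by the Gaussian case of the transport inequality with penalty $\log\|dQ/dP\|_\infty$ from \cite[Section 5.1]{lacker}. For \eqref{intro:sf} we follow the suggestion in \cite[Remark 4.6]{lacker} of iterating a risk measure, except that we iterate along a chaining tree instead of along the summands.

Section \ref{se:prelim} collects some facts on risk measures. Section \ref{se:finite} proves \eqref{intro:finite} and gives applications and examples. Section \ref{se:chaining} proves \eqref{intro:sf}, treats empirical processes, and states what remains open. The expansion of iterated entropic risk measures used there is proved in Appendix \ref{ap:expansion}.

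\section{Risk measure preliminaries}\label{se:prelim}

We work on a nonatomic probability space. By a \emph{law invariant risk measure} we always mean one which is also lower semicontinuous on $L^1$. It is \emph{coherent} if it is positively homogeneous. The basic coherent example is expected shortfall. If $q_X$ denotes the quantile function of $X$, then for $\alpha\in(0,1]$
\begin{equation}\label{def:ES}
\ES_\alpha(X)=\frac1\alpha\int_{1-\alpha}^1q_X(u)\,du=\inf_{a\in\R}\Big\{a+\frac1\alpha\E(X-a)^+\Big\}.
\end{equation}
In particular, $\ES_1=\E$.

\begin{proposition}[{\cite[Chapters 2 and 4]{follmer-schied}, \cite[Proposition 2.4]{lacker}}]\label{pr:order}
For $X,Y\in L^1$, the following are equivalent:
\begin{enumerate}
\item $\E(X-a)^+\le\E(Y-a)^+$ for all $a\in\R$.
\item $\ES_\alpha(X)\le\ES_\alpha(Y)$ for all $\alpha\in(0,1]$.
\item $\rho(\lambda X)\le\rho(\lambda Y)$ for all $\lambda\ge0$ and all law invariant risk measures $\rho$.
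\end{enumerate}
\end{proposition}

Throughout, $\xi$ is a logistic random variable, $P(\xi>x)=1/(1+e^x)$, independent of everything else. It is centered, and it is stochastically dominated by a standard exponential variable, whose expected shortfall is $\log(e/\alpha)$. For $\tau>0$ and $y\in\R$ we have
\begin{equation}\label{eq:logistic}
\E(y+\tau\xi)^+=\tau\log(1+e^{y/\tau}),\qquad \ES_\alpha(\xi)\le\log(e/\alpha).
\end{equation}

\section{Gaussian approximation and a transport inequality}\label{se:finite}

\begin{theorem}\label{th:finite}
Let $X^1,\ldots,X^n$ be independent centered random vectors in $\R^N$ with sum $S$. Suppose $|X^i_t|\le b$ a.s.\ and $\Var(S_t)\le\sigma^2$ for all $i$ and $t$. Let $c\in\R^N$, and define $M$ and $M^G$ by \eqref{def:M}. Then, for every $\alpha\in(0,1]$ and $H=\log(eN/\alpha)$,
\[
|\ES_\alpha(M)-\ES_\alpha(M^G)|\le 12\,bH\Big(6+\log^+\frac{\sigma^2}{b^2H}\Big).
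\]
\end{theorem}

\subsection{Gaussian initial positions}

Fix $\tau>0$ and a centered, possibly degenerate Gaussian vector $\Gamma$ in $\R^{N+1}$, with coordinates indexed by $0,\ldots,N$. Define
\[
F(x)=\tau\log\sum_{t=0}^Ne^{x_t/\tau},\qquad \Phi(x)=\E F(x+\Gamma).
\]
Up to additive constants, these are risk measures on $\{0,\ldots,N\}$. Their marginal prices are
\[
\pi_t(x)=\frac{\partial F}{\partial x_t}(x)=e^{(x_t-F(x))/\tau},\qquad P_t(x)=\frac{\partial\Phi}{\partial x_t}(x)=\E\pi_t(x+\Gamma),
\]
and both are probability vectors. Write $\ell_t=\log P_t$, and let $\partial_v$ denote differentiation in the direction $v$. The Fisher information in that direction is
\[
J_x(v)=\sum_tP_t(x)\,(\partial_v\ell_t(x))^2.
\]
The \emph{oscillation} of $v$ is $\max_tv_t-\min_tv_t$.

\begin{lemma}\label{le:third}
Suppose $u,v,w\in\R^{N+1}$ have oscillation at most $\beta$, and let $\eta=\beta/\tau$. For all $x\in\R^{N+1}$ and $r\in[0,1]$,
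\begin{gather}
|\partial_u\partial_v\partial_w\Phi(x)|\le\tfrac{\beta}{2}\big(J_x(u)+J_x(v)\big),\label{eq:third}\\
J_{x+ru}(u)\le e^{3\eta}J_x(u),\label{eq:stable1}\\
e^{-4\eta}\big(J_x(u)+J_x(v)\big)\le J_{x+ru}(u)+J_{x+ru}(v)\le e^{4\eta}\big(J_x(u)+J_x(v)\big).\label{eq:stable2}
\end{gather}
\end{lemma}

\begin{proof}
Since $F$ is convex, $\pi_t$ is log-concave. By Pr\'ekopa's theorem \cite{prekopa}, marginals of log-concave functions are log-concave, and so $\ell_t$ is concave. (This property of choice probabilities is familiar in economics \cite{caplin-nalebuff}.) Its Hessian is negative semidefinite, which gives
\[
|\partial_u\partial_v\ell_t|\le\tfrac12(-\partial_u^2\ell_t-\partial_v^2\ell_t).
\]
Differentiating $\sum_tP_t=1$ twice shows that $-\sum_tP_t\,\partial_v^2\ell_t=J(v)$. Hence
\begin{equation}\label{eq:mixed}
\sum_tP_t\,|\partial_u\partial_v\ell_t|\le\tfrac12\big(J(u)+J(v)\big).
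\end{equation}
As $\partial_u\partial_vP_t=P_t(\partial_u\ell_t\,\partial_v\ell_t+\partial_u\partial_v\ell_t)$, we obtain $\sum_t|\partial_u\partial_vP_t|\le J(u)+J(v)$. Now
\[
\partial_u\partial_v\partial_w\Phi=\sum_tw_t\,\partial_u\partial_vP_t .
\]
The right side is unchanged when a constant is added to all the $w_t$, so we may assume $|w_t|\le\beta/2$. This proves \eqref{eq:third}.

Next, let $\omega_{st}(x)=\E[\pi_s(x+\Gamma)\pi_t(x+\Gamma)]$. Direct differentiation gives
\begin{equation}\label{eq:omega}
\partial_vP_t=\frac1\tau\sum_s\omega_{st}(v_t-v_s),\qquad\sum_s\omega_{st}=P_t.
\end{equation}
Thus $|\partial_u\ell_t|\le\eta$ and $|\partial_v\ell_t|\le\eta$. Differentiating $J_x(v)$ in $x$ and using \eqref{eq:mixed},
\[
|\partial_uJ(v)|=\Big|\sum_tP_t\big(\partial_u\ell_t\,(\partial_v\ell_t)^2+2\,\partial_v\ell_t\,\partial_u\partial_v\ell_t\big)\Big|\le\eta\big(J(u)+2J(v)\big).
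\]
In particular, $|\partial_uJ(u)|\le3\eta J(u)$ and $|\partial_u(J(u)+J(v))|\le4\eta(J(u)+J(v))$. Gronwall's inequality yields \eqref{eq:stable1} and \eqref{eq:stable2}.
\end{proof}

\begin{lemma}\label{le:fisher}
For every $x\in\R^{N+1}$,
\[
\E J_x(\Gamma)\le2\sum_tP_t(x)\log\frac1{P_t(x)},\qquad
\E J_x(\Gamma)\le\frac{2(1-P_0(x))}{\tau^2}\max_{s,t}\Var(\Gamma_s-\Gamma_t).
\]
\end{lemma}

\begin{proof}
Write $\Gamma=Lg$ with $L$ a matrix and $g$ standard Gaussian. Let $m_t=\E[g\,\pi_t(x+Lg)]/P_t$. Gaussian integration by parts gives $L^\top\nabla\ell_t=m_t$, and so $\E J_x(\Gamma)=\sum_tP_t|m_t|^2$. The density $\pi_t(x+Lg)/P_t$ is at most $1/P_t$. By Jensen's inequality,
\[
e^{|m_t|^2}\le\E\big[e^{\langle m_t,g\rangle}\pi_t(x+Lg)/P_t\big]\le e^{|m_t|^2/2}/P_t.
\]
This is the transport inequality $|m_t|^2\le2\log(1/P_t)$, and the first bound follows.

For the second, \eqref{eq:omega} and the Cauchy--Schwarz inequality give $J_x(v)\le\tau^{-2}\sum_{s\ne t}\omega_{st}(v_s-v_t)^2$. It remains to note that $\sum_{s\ne t}\omega_{st}\le1-\omega_{00}\le2(1-P_0)$, because $1-\pi_0^2\le2(1-\pi_0)$.
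\end{proof}

\subsection{Proof of Theorem \ref{th:finite}}

We use the Slepian--Stein interpolation of \cite{rollin,cck13}. By continuity we may assume $\alpha<1$. Set $\beta=2b$ and $\tau=60b$, so that $\eta=1/30$. Append a zeroth coordinate, equal to $0$, to each $X^i$ and to $G$. Then $X^i$ has oscillation at most $\beta$.

For $p\in[0,1]$, let $Z_p=\sqrt{1-p}\,S+\sqrt p\,G$, and define
\[
Y_p=\tau\log\sum_{t=1}^Ne^{(Z_{p,t}+c_t)/\tau},\qquad h(p)=\ES_\alpha(Y_p+\tau\xi).
\]
We have $M\le Y_0\le M+\tau\log N$, and likewise for $M^G$ and $Y_1$. Jensen's inequality, subadditivity of $\ES_\alpha$ and \eqref{eq:logistic} give
\begin{equation}\label{eq:endpoints}
0\le h(0)-\ES_\alpha(M)\le\tau H,\qquad 0\le h(1)-\ES_\alpha(M^G)\le\tau H.
\end{equation}

\textbf{Step 1.} Let $c^a=(a,c_1,\ldots,c_N)$ and $f(p,a)=\E F(c^a+Z_p)$. By \eqref{def:ES} and \eqref{eq:logistic},
\[
h(p)=\inf_a\big\{a+\alpha^{-1}(f(p,a)-a)\big\}.
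\]
The derivative $\partial_af=\E\pi_0(c^a+Z_p)$ increases continuously from $0$ to $1$. The infimum is therefore attained at a point $a(p)$ where
\begin{equation}\label{eq:level}
\E\pi_0(c^{a(p)}+Z_p)=1-\alpha.
\end{equation}
Since $\ES_\alpha$ is Lipschitz on $L^1$, the function $h$ is continuous on $[0,1]$ and locally Lipschitz on $(0,1)$. The smooth function $p'\mapsto a(p)+\alpha^{-1}(f(p',a(p))-a(p))$ touches $h$ from above at $p$. Thus
\begin{equation}\label{eq:envelope}
h'(p)=\alpha^{-1}\partial_pf(p,a(p))\quad\text{for almost every }p.
\end{equation}

\textbf{Step 2.} Fix $p\in(0,1)$ and $a=a(p)$. Define $\Phi$, $P_t$ and $J$ using $\Gamma=\sqrt p\,G$. Let
\[
r=\sqrt{1-p},\qquad W=c^a+rS,\qquad W^i=W-rX^i,
\]
so that $f(p,a)=\E\Phi(W)$ and $W^i$ is independent of $X^i$. Let $\widetilde X^i$ be a copy of $X^i$ independent of all the summands. The heat equation for $\Phi$, together with $\E\,\partial_{X^i}\Phi(W^i)=0$, gives
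\begin{align*}
\partial_pf(p,a)&=\frac12\sum_i\E\Big[\partial^2_{\widetilde X^i}\Phi(W)-\frac1r\partial_{X^i}\Phi(W)\Big]\\
&=\frac12\sum_i\Big(\E\,\partial^2_{\widetilde X^i}\Phi(W^i+rX^i)-\int_0^1\E\,\partial^2_{X^i}\Phi(W^i+\theta rX^i)\,d\theta\Big).
\end{align*}
Set $A_i=\E J_{W^i}(X^i)=\E J_{W^i}(\widetilde X^i)$. By Lemma \ref{le:third}, each of the two terms in parentheses is within $\beta e^{4\eta}A_i$ of the common value $\E\,\partial^2_{\widetilde X^i}\Phi(W^i)=\E\,\partial^2_{X^i}\Phi(W^i)$. Hence
\[
|\partial_pf(p,a)|\le\beta e^{4\eta}\sum_iA_i.
\]
To sum the $A_i$, we move them to the same base point. By \eqref{eq:stable1} and \eqref{eq:stable2},
\[
\E J_W(\widetilde X^i)=\E\big[J_W(X^i)+J_W(\widetilde X^i)\big]-\E J_W(X^i)\ge(2e^{-4\eta}-e^{3\eta})A_i\ge\tfrac12A_i.
\]
Since $J_x$ is a quadratic form, $\sum_i\E J_W(\widetilde X^i)=\E J_W(G)$, where $G$ is independent of $W$. As $2\beta e^{4\eta}\le6b$, we conclude that
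\begin{equation}\label{eq:derivative}
|\partial_pf(p,a)|\le6b\,\E J_W(G)=\frac{6b}{p}\,\E J_W(\Gamma).
\end{equation}

\textbf{Step 3.} By \eqref{eq:level}, $\E P_0(W)=1-\alpha$. Concavity of entropy then gives
\[
\E\sum_tP_t(W)\log\frac1{P_t(W)}\le(1-\alpha)\log\frac1{1-\alpha}+\alpha\log\frac N\alpha\le\alpha H.
\]
Also $\Var(\Gamma_s-\Gamma_t)\le4p\sigma^2$. Lemma \ref{le:fisher}, \eqref{eq:envelope} and \eqref{eq:derivative} now yield
\[
|h(1)-h(0)|\le6b\int_0^1\min\Big\{\frac{2H}p,\frac{8\sigma^2}{\tau^2}\Big\}dp\le12bH\Big(1+\log^+\frac{4\sigma^2}{\tau^2H}\Big).
\]
Combine this with \eqref{eq:endpoints} and $\tau=60b$ to complete the proof. \qed

\subsection{Applications to options}

\begin{corollary}\label{co:profile}
In the setting of Theorem \ref{th:finite}, let $\delta=12b(6+\log^+(\sigma^2/b^2))$. Let $U$ be uniform on $(0,1)$, and set $V=-\log(1-U)$. For every law invariant risk measure $\rho$ and every $\lambda\ge0$,
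\[
\rho(\lambda M)\le\rho\big(\lambda(q_{M^G}(U)+\delta V)\big)+\lambda\delta\log N,
\]
and the same holds with $M$ and $M^G$ interchanged. If $\rho$ is coherent, then
\[
|\rho(M)-\rho(M^G)|\le\delta\big(\log N+\rho(V)\big).
\]
\end{corollary}

\begin{proof}
Both $q_{M^G}(U)$ and $V$ are nondecreasing functions of $U$, so \eqref{def:ES} gives
\[
\ES_\alpha\big(q_{M^G}(U)+\delta V+\delta\log N\big)=\ES_\alpha(M^G)+\delta H.
\]
Since $H\ge1$, Theorem \ref{th:finite} shows that this is at least $\ES_\alpha(M)$. Apply Proposition \ref{pr:order} and cash additivity. The reverse bound is proved in the same way, and the last claim follows from subadditivity.
\end{proof}

For example, consider $m$ assets whose vectors of price increments over $n$ periods are independent and centered, with entries bounded by $n^{-1/2}$. The dependence between assets within a period is arbitrary. A lookback call on the best of these assets has the form \eqref{def:M} with $N=mn+1$. Under any law invariant coherent risk measure which is finite on exponential variables, the Gaussian model therefore misstates its risk by $O(n^{-1/2}\log n\,\log(mn))$.

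\subsection{Examples}

\subsubsection{A lower bound}\label{se:lower}
Let $Z$ be a sum of $m$ independent copies of a bounded centered variable $\zeta$ with $\E\zeta^2=1$ and $\E\zeta^3\ne0$. Let $g$ be standard normal, and set
\[
e_m(a)=\E(Z-a)^+-\E(\sqrt m\,g-a)^+.
\]
Choose a smooth, compactly supported $\psi$ with $\E\psi'''(g)\ne0$. Then
\[
\sqrt m\,\big(\E\psi(Z/\sqrt m)-\E\psi(g)\big)=\int_\R\psi''(y)\,e_m(\sqrt m\,y)\,dy.
\]
By the one-term Edgeworth expansion for smooth test functions, the left side tends to $\frac16\E\zeta^3\,\E\psi'''(g)\ne0$. So there are $c_0>0$ and numbers $a_m$ with $|e_m(a_m)|\ge c_0$ for all large $m$.

Now take independent copies $Z_1,\ldots,Z_k$ of $Z$, and let
\[
M=\sum_{j=1}^k(Z_j-a_m)^+=\max_{t\in\{0,1\}^k}\sum_{j=1}^kt_j(Z_j-a_m).
\]
Here $n=km$, $N=2^k$ and $b=\|\zeta\|_\infty$, while $|\E M-\E M^G|\ge c_0k$. For $\alpha=1$, the factor $bH$ in Theorem \ref{th:finite} is thus of the right order, however large $\sigma^2/(b^2H)$ may be.

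\subsubsection{Cuts of sparse random graphs}
Let $M_m$ be the size of a maximum cut of the random graph on $m$ vertices whose edge indicators $A_{ij}$ are independent with mean $D/m$. This has the form \eqref{def:M} with $T=\{-1,1\}^m$ and summands $(A_{ij}-D/m)1_{\{t_i\ne t_j\}}$. We may take $b=1$ and $\sigma^2=Dm/4$, and $H=1+m\log2$ when $\alpha=1$.

The shifts $c_t$ are at most $Dm/4$, with equality up to $O(1)$ for balanced $t$. The Gaussian process is a multiple of the Sherrington--Kirkpatrick Hamiltonian, plus a centered term not depending on $t$. Let
\[
P_*=\lim_{m\to\infty}m^{-3/2}\,\E\max_t\sum_{i<j}g_{ij}t_it_j,
\]
where the $g_{ij}$ are independent standard normals. This limit is unchanged if $t$ is required to be balanced \cite{dms}. Hence $\E M_m^G/m\to D/4+P_*\sqrt{D/4}$, and Theorem \ref{th:finite} gives, for every $D>0$,
\[
\limsup_{m\to\infty}\Big|\frac{\E M_m}m-\frac D4-P_*\sqrt{\frac D4}\Big|\le C\log(e+D).
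\]

\section{Tensorization and iterated risk measures}\label{se:chaining}

In this section $(T,d)$ is a finite metric space of diameter $\Delta>0$. An \emph{admissible sequence} is a sequence of increasingly fine partitions $\B_k$ of $T$ with $\B_0=\{T\}$ and $|\B_k|\le2^{2^k}$. Write $B_k(t)$ for the cell containing $t$. Talagrand's functionals \cite{talagrand-book} are
\[
\gamma_\beta(T,d)=\inf\,\max_{t\in T}\sum_{k\ge0}2^{k/\beta}\,\mathrm{diam}\,B_k(t),
\]
with the infimum over admissible sequences. We may and do assume that $\B_k$ consists of singletons for large $k$. The infimum is attained, and $\gamma_\beta(T,d)\ge\Delta$.

\begin{definition}\label{def:small}
A centered random vector $X$ in $\R^T$ with finite variances is \emph{$d$-small} if, for all $s\ne t$, the spread $Z=X_s-X_t$ satisfies
\[
\Var(Z)\le d(s,t)^2,\qquad\log\E e^{\lambda Z}\le\lambda^2\Var(Z)\ \text{ for }|\lambda|\le1/d(s,t).
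\]
A random vector is \emph{$d$-diversified} if it has the law of a finite sum of independent $d$-small vectors.
\end{definition}

These conditions hold if $|X_s-X_t|\le d(s,t)$ a.s., because $e^x\le1+x+x^2$ on $[-1,1]$. For a Gaussian vector only the variance bound needs checking. Every centered Gaussian vector is $d$-diversified, since it can be split into many independent pieces.

\begin{theorem}\label{th:comparison}
Let $S$ and $S'$ be $d$-diversified, with $\Var(S_s-S_t)\le\Var(S'_s-S'_t)$ for all $s,t\in T$. For $c\in\R^T$ and $\epsilon\in(0,1]$, let
\[
M=\max_t(S_t+c_t),\qquad M'=\max_t\big((1+\epsilon)S'_t+c_t\big).
\]
The following hold with a universal constant $C$:
\begin{enumerate}
\item $\E M\le\E M'+C\epsilon^{-1}\gamma_1(T,d)$.
\item If $S_o=S'_o=0$ for some $o\in T$, then for every law invariant risk measure $\rho$ and every $\lambda\ge0$,
\[
\rho(\lambda M)\le\rho\big(\lambda(M'+C\epsilon^{-1}\Delta\,\xi)\big)+C\epsilon^{-1}\lambda\,\gamma_1(T,d).
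\]
\end{enumerate}
\end{theorem}

\subsection{Iterating along a tree}

Let $\mu$ be a probability measure on $T$ with full support. Let $\A_0,\ldots,\A_K$ be increasingly fine partitions, with $\A_0=\{T\}$ and with $\A_K$ consisting of singletons. For $0\le j<K$, let $\tau_j:T\to(0,\infty)$ be constant on the cells of $\A_j$. For $x\in\R^T$, define
\[
R^\mu_K(x)=x,\qquad R^\mu_j(x)=\tau_j\log\E^\mu\big[e^{R^\mu_{j+1}(x)/\tau_j}\,\big|\,\A_j\big].
\]
We call $R=R^\mu_0$ a \emph{graded entropic risk measure} if $\tau_{j+1}\le\tau_j/2$ for $0\le j<K-1$. In that case we set $w_0=1/\tau_0$ and $w_j=1/\tau_j-1/\tau_{j-1}$ for $j\ge1$, so that $w_j\ge1/(2\tau_j)$.

This recursion is known as the dynamic entropic risk measure \cite{acciaio-penner} when the $\tau_j$ are equal. It also appears in nested logit models \cite{mcfadden} and in Ruelle's cascades \cite{ruelle}. The point of the next result is that, under the grading condition, its constant does not depend on the number $K$ of iterations. Let $\phi(y)=|y|^3e^{6|y|}$.

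\begin{proposition}\label{pr:expansion}
Let $R$ be a graded entropic risk measure, and let $x\in\R^T$. There are probability measures $\nu$ on $T$ and $\nu_j$ on $T^2$, for $0\le j<K$, with the following properties. Each $\nu_j$ has both marginals equal to $\nu$ and charges only pairs lying in a common cell of $\A_j$. For every $v\in\R^T$,
\[
\Big|R(x+v)-R(x)-\int v\,d\nu-\frac14\sum_j\int w_j(t)(v_s-v_t)^2\,d\nu_j\Big|\le600\sum_j\int\tau_j(t)\,\phi\Big(\frac{v_s-v_t}{\tau_j(t)}\Big)d\nu_j.
\]
\end{proposition}

The proof is in the appendix. We next show that such risk measures approximate the maximum.

\begin{lemma}\label{le:tree}
Let $(\B_k)$ be admissible. Let $\theta_k:T\to(0,\infty)$ be constant on the cells of $\B_k$ and nonincreasing in $k$, with limit zero. There is a graded entropic risk measure $R$ such that
\[
\max_tx_t-6\max_t\sum_{k\ge0}2^k\theta_k(t)\le R(x)\le\max_tx_t,\qquad x\in\R^T.
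\]
Moreover, there are integers $0=k_0(t)<k_1(t)<\cdots$ such that the cell of $\A_j$ containing $t$ is $B_{k_j(t)}(t)$, and $\tau_j(t)=\theta_{k_j(t)}(t)$.
\end{lemma}

\begin{proof}
Let $k_{j+1}(t)$ be the least $k>k_j(t)$ with $\theta_k(t)\le\theta_{k_j(t)}(t)/2$. If $s\in B_{k_j(t)}(t)$, then $k_i(s)=k_i(t)$ for all $i\le j$. The sets $B_{k_j(t)}(t)$ therefore form increasingly fine partitions $\A_j$, which eventually consist of singletons. The function $\tau_j$ is constant on the cells of $\A_j$, and $\tau_{j+1}\le\tau_j/2$.

Give a cell of $\A_{j+1}$ on which $k_{j+1}=k$ the weight $2^{-2^{k+1}}$. For each $j$, these weights sum to at most $\sum_{k\ge1}2^{-2^k}<1$. So we may choose $\mu$ such that the conditional probability of each cell, given its parent, is at least its weight.

The upper bound on $R$ is clear. Keeping only the cell of $t$ in each conditional expectation gives
\[
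R(x)\ge x_t-\sum_j\tau_j(t)\,2^{k_{j+1}(t)+1}\log2.
\]
By minimality, $\tau_j(t)\le2\theta_k(t)$ for $k=k_{j+1}(t)-1$. These indices are distinct, so the sum is at most $8\log2\sum_k2^k\theta_k(t)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:comparison}}

\textbf{Step 1.} Let $X$ be $d$-small, let $s\ne t$, and write $Z=X_s-X_t$ and $b=d(s,t)$. Definition \ref{def:small} gives
\[
\E[\cosh(Z/b)-1]\le e^{\Var(Z)/b^2}-1\le2\Var(Z)/b^2.
\]
Since $|y|^3e^{|y|/2}\le C(\cosh y-1)$, it follows that
\begin{equation}\label{eq:bernstein}
\E\big[|Z|^3e^{|Z|/(2b)}\big]\le Cb\,\Var(Z).
\end{equation}
Let $\eta\le1/24$, and let $R$ be any graded entropic risk measure such that
\begin{equation}\label{eq:adapted}
d(s,t)\le\eta\,\tau_j(t)\quad\text{whenever $s$ and $t$ lie in a common cell of }\A_j.
\end{equation}
For such a pair, and for $r\in[1,2]$, \eqref{eq:bernstein} yields
\[
\tau_j\,\E\phi(rZ/\tau_j)\le Cr^3\tau_j^{-2}\,b\,\Var(Z)\le C\eta\,r^2w_j\Var(Z).
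\]
Take $v=rX$ in Proposition \ref{pr:expansion}, and note that $\nu$ and $\nu_j$ do not depend on $v$. Taking expectations, we find a universal constant $C_1$ such that
\begin{equation}\label{eq:relative}
|\E R(x+rX)-R(x)-r^2Q_x(X)|\le C_1\eta\,r^2Q_x(X),
\end{equation}
where
\[
Q_x(X)=\frac14\sum_j\int w_j(t)\Var(X_s-X_t)\,d\nu_j.
\]

\textbf{Step 2.} Let $r=(1+\epsilon)^{1/3}$. Choose $\eta=\epsilon/C_2$, with $C_2\ge24$ universal and so large that $1+C_1\eta\le r^2(1-C_1\eta)$. Suppose $X$ and $Y$ are $d$-small, with $\Var(X_s-X_t)\le\Var(Y_s-Y_t)$ for all $s,t$. Then $Q_x(X)\le Q_x(Y)$, and \eqref{eq:relative} gives
\[
\E R(x+r^kX)\le\E R(x+r^{k+1}Y),\qquad x\in\R^T,\quad k=0,1,2.
\]
Because the initial position $x$ is arbitrary, this inequality extends to sums of independent such vectors, by replacing one summand at a time.

Let $G$ and $G'$ be centered Gaussian vectors with the covariances of $S$ and $S'$. With $k=0$, replace each summand of $S$ by the Gaussian vector with the same covariance, which is again $d$-small. With $k=1$, pass from $G$ to $G'$ by splitting both into the same large number of i.i.d.\ Gaussian pieces. With $k=2$, pass from $G'$ to $S'$, one summand of $S'$ at a time. Altogether,
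\begin{equation}\label{eq:tensorized}
\E R(x+S)\le\E R(x+rG)\le\E R(x+r^2G')\le\E R\big(x+(1+\epsilon)S'\big).
\end{equation}

\textbf{Step 3.} Take an admissible sequence attaining $\gamma_1=\gamma_1(T,d)$, and set
\begin{equation}\label{def:Dk}
D_k(t)=\mathrm{diam}\,B_k(t)+4^{-k}\Delta.
\end{equation}
Then $\sum_k2^kD_k(t)\le3\gamma_1$. Lemma \ref{le:tree} with $\theta_k=D_k/\eta$ provides an $R$ which satisfies \eqref{eq:adapted} and
\begin{equation}\label{eq:approx}
\max_tx_t-18\gamma_1/\eta\le R(x)\le\max_tx_t.
\end{equation}
Claim (1) follows from \eqref{eq:tensorized} with $x=c$.

For (2), adjoin to $T$ a second copy $*$ of the point $o$. That is, set $d(*,t)=d(o,t)$, and $X_*=X_o$ for every random vector above. Steps 1 and 2 remain valid, as the spread between $*$ and $o$ is zero. Let $\tau_*=18\Delta/\eta$, which exceeds $2\tau_0=4\Delta/\eta$. Then
\[
R_*(x,a)=\tau_*\log\Big(\tfrac12e^{R(x)/\tau_*}+\tfrac12e^{a/\tau_*}\Big)
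\]
is a graded entropic risk measure on $T\cup\{*\}$ satisfying \eqref{eq:adapted}. Its first step separates $T$ from $\{*\}$. By \eqref{eq:logistic},
\[
R_*(x,a)=a-\tau_*\log2+\E(R(x)+\tau_*\xi-a)^+.
\]
Apply \eqref{eq:tensorized} to $R_*$ at the point $(c,a)$, recalling that $S_*=S'_*=0$. Together with \eqref{eq:approx} and Jensen's inequality, this gives
\[
\E(M-18\gamma_1/\eta-a)^+\le\E\big(R(c+S)+\tau_*\xi-a\big)^+\le\E(M'+\tau_*\xi-a)^+
\]
for every $a\in\R$. Proposition \ref{pr:order} completes the proof, with $C=18C_2$. \qed

\begin{corollary}\label{co:twosided}
Let $S$ be $d$-diversified, let $G$ be the centered Gaussian vector with the same covariance, and let $m=\E\max_tG_t$. Then
\[
\big|\E\max_tS_t-m\big|\le C\sqrt{m\,\gamma_1(T,d)}+C\gamma_1(T,d).
\]
\end{corollary}

\begin{proof}
Apply Theorem \ref{th:comparison}(1) with $c=0$ to the pairs $(S,G)$ and $(G,S)$. The left side is then at most $\epsilon m+C\gamma_1/\epsilon$. Optimize over $\epsilon\in(0,1]$.
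\end{proof}

\subsection{Empirical processes}

For identically distributed summands, a different choice of the $\tau_j$ avoids the dilation.

\begin{theorem}\label{th:iid}
Let $X^1,\ldots,X^n$ be i.i.d.\ centered vectors in $\R^T$ with finite variances and sum $S$. Suppose $\E\exp(|X^1_s-X^1_t|/d(s,t))\le3$ for all $s\ne t$. Then, for every $c\in\R^T$, the maxima in \eqref{def:M} satisfy
\[
|\E M-\E M^G|\le C\big(\gamma_1(T,d)+n^{1/3}\gamma_{3/2}(T,d)\big).
\]
\end{theorem}

\begin{proof}
Take optimal admissible sequences for $\gamma_1$ and $\gamma_{3/2}$. For $k\ge1$, let $\B_k$ be the common refinement of their partitions of index $k-1$. This sequence is admissible, and the functions \eqref{def:Dk} satisfy
\[
\sum_k2^kD_k\le C\gamma_1,\qquad\sum_k2^{2k/3}D_k\le C\gamma_{3/2}.
\]
Apply Lemma \ref{le:tree} with $\theta_k=12(1+n^{1/3}2^{-k/3})D_k$. The resulting $R$ differs from the maximum by at most $C(\gamma_1+n^{1/3}\gamma_{3/2})$.

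Let $Y$ be centered Gaussian with the covariance of $X^1$. Its spreads have variance at most $4d(s,t)^2$. So, for $Z$ equal to either $X^1_s-X^1_t$ or $Y_s-Y_t$,
\[
\E\big[|Z|^3e^{|Z|/(2d(s,t))}\big]\le Cd(s,t)^3.
\]
In Proposition \ref{pr:expansion}, the linear and quadratic terms have the same expectation for $v=X^1$ as for $v=Y$. Moreover, $\tau_j(t)\ge12d(s,t)$ on the support of $\nu_j$, and each $\nu_j$ has marginal $\nu$. Hence, for every $x$,
\[
|\E R(x+X^1)-\E R(x+Y)|\le C\int\sum_k\frac{D_k(t)^3}{\theta_k(t)^2}\,\nu(dt)\le Cn^{-2/3}\gamma_{3/2}.
\]
Replace the $n$ summands one at a time.
\end{proof}

This determines the worst-case rate in Donsker's theorem, as measured by the expected supremum, for large classes of functions. Let $\F$ be a countable class of measurable functions bounded by $1$ on a probability space $(E,Q)$. Let $Q_n$ be the empirical measure of $n$ independent samples from $Q$, and let $G_Q$ be the centered Gaussian process on $\F$ with covariance $\mathrm{Cov}_Q$. Define\[
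e_n(\F,Q)=\Big|\E\sup_{f\in\F}\sqrt n\int f\,d(Q_n-Q)-\E\sup_{f\in\F}G_Q(f)\Big|.
\]
Say that $\F$ has \emph{entropy exponent $a$} if, for each $u\in(0,1]$, it can be covered by at most $\exp(u^{-a})$ sets of sup-norm diameter at most $u$.

\begin{corollary}\label{co:donsker}
Let $3/2<a<2$. There are constants $c_a,C_a>0$ such that, for all $n\ge1$,
\[
c_a\,n^{1/2-1/a}\le\sup e_n(\F,Q)\le C_a\,n^{1/2-1/a},
\]
where the supremum is over all $(E,Q)$ and all classes $\F$ as above with entropy exponent $a$.
\end{corollary}

\begin{proof}
Let $u=n^{-1/a}$, and let $T\subset\F$ be a sup-norm $u$-net with $\log|T|\le n$. Passing from $\F$ to $T$ changes the empirical supremum by at most $2\sqrt n\,u$. By Dudley's entropy bound, it changes the expected Gaussian supremum by at most $C\int_0^ur^{-a/2}dr$. Both errors are at most $C_an^{1/2-1/a}$, and we are done if $|T|=1$.

Otherwise, Theorem \ref{th:iid} applies on $T$ with $d(f,g)=2\|f-g\|_\infty$. For $\beta\in\{1,3/2\}$, the entropy integral bound for $\gamma_\beta$ \cite{talagrand-book} gives
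\[
\gamma_\beta(T,d)\le C+C\int_0^1\min\{r^{-a},n\}^{1/\beta}dr\le C_an^{1/\beta-1/a}.
\]
Dividing the conclusion of the theorem by $\sqrt n$ proves the upper bound.

For the lower bound, let $Q$ be uniform on $m=16n$ points. Let $\F$ consist of all functions with values $\pm h$, where $h=m^{-1/a}/2$. This class has $2^m$ elements and diameter $m^{-1/a}$, so it has entropy exponent $a$. The empirical supremum is at most $2h\sqrt n$, whereas the expected Gaussian supremum is $h\sqrt{2(m-1)/\pi}\ge3h\sqrt n$.
\end{proof}

The coupling method of \cite{cck14} also begins by passing to a net, but it then softens the maximum at a single temperature. The temperatures $\tau_j$ are what allow us to use a net with as many as $e^n$ points.

\subsection{Extensions}

Two gaps remain. We do not know whether the logarithm of the variance is needed in Theorem \ref{th:finite}. Nor do we know whether the square root is needed in Corollary \ref{co:twosided}. For bounded spreads and a metric with a single nonzero value, Theorem \ref{th:finite} shows that the error is at most a logarithmic multiple of $\gamma_1$, and Section \ref{se:lower} shows that it can be of order $\gamma_1$. It is natural to ask whether $|\E M-\E M^G|\le C\gamma_1(T,d)$ for every $d$-diversified vector.

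\appendix

\section{Proof of Proposition \ref{pr:expansion}}\label{ap:expansion}

\textbf{Step 1.} Define $\nu$ by
\[
\frac{d\nu}{d\mu}=\prod_{j=0}^{K-1}\exp\Big(\frac{R^\mu_{j+1}(x)-R^\mu_j(x)}{\tau_j}\Big).
\]
The factor of index $j$ is $\A_{j+1}$-measurable and has conditional $\mu$-mean one given $\A_j$. So $\nu$ is a probability measure, and backward induction gives $R^\mu_j(x+v)-R^\mu_j(x)=R^\nu_j(v)$.

From now on, $\E$ denotes expectation under $\nu$, and $\E_j=\E[\,\cdot\,|\,\A_j]$. Let $N_j=R^\nu_j(v)-\E_jv$. This is nonnegative by Jensen's inequality, $N_K=0$, and
\[
N_0=R(x+v)-R(x)-\int v\,d\nu.
\]
For $0\le j<K$, define
\[
a_j=\frac{\E_{j+1}v-\E_jv}{\tau_j},\qquad u_j=\frac{N_j}{\tau_j},\qquad r_j=\frac{N_{j+1}}{\tau_j},\qquad y_j=e^{4r_j}-1,\qquad\psi_j=e^{4a_j}-1-4a_j.
\]
Then $\E_ja_j=0$ and $e^{u_j}=\E_je^{a_j+r_j}$. Also $0\le\psi_j\le8a_j^2e^{4|a_j|}$, so that $\psi_j^{3/2}\le23\,\phi(a_j)$.

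\textbf{Step 2.} We first bound the $y_j$. By Jensen's inequality and $2e^{2a+2r}\le e^{4a}+e^{4r}$,
\begin{equation}\label{eq:crude}
e^{2u_j}-1\le\tfrac12\E_j[\psi_j+y_j].
\end{equation}
For $j<K-1$, let $q_j=\tau_{j+1}/\tau_j\le1/2$, so that $r_j=q_ju_{j+1}$. Convexity of the exponential and \eqref{eq:crude} give
\[
y_j\le2q_j\big(e^{2u_{j+1}}-1\big)\le q_j\,\E_{j+1}[\psi_{j+1}+y_{j+1}].
\]
Since $\tau_jq_j^{3/2}\le2^{-1/2}\tau_{j+1}$, another use of Jensen's inequality yields
\[
\E\big[\tau_jy_j^{3/2}\big]\le2^{-1/2}\,\E\big[\tau_{j+1}(\psi_{j+1}+y_{j+1})^{3/2}\big].
\]
Sum over $j$, noting that $y_{K-1}=0$. In terms of the norm $\|y\|=(\sum_j\E[\tau_j|y_j|^{3/2}])^{2/3}$, we get $\|y\|\le2^{-1/3}(\|\psi\|+\|y\|)$. Hence $\|y\|\le4\|\psi\|$, and
\begin{equation}\label{eq:ybound}
\sum_j\E\big[\tau_jy_j^{3/2}\big]\le8\cdot23\sum_j\E[\tau_j\phi(a_j)].
\end{equation}

\textbf{Step 3.} We now expand a single iteration, dropping the index $j$ from $a$, $r$, $u$, $y$ and $\psi$. We have
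\[
e^{a+r}-1-a-\tfrac12a^2-r=\big(e^a-1-a-\tfrac12a^2\big)+\big(e^r-1-r\big)+(e^a-1)(e^r-1).
\]
In absolute value, the first term is at most $\phi(a)$. The second is at most $\min\{y,y^2\}\le y^{3/2}$. By Young's inequality, the third is at most $|e^a-1|^3+y^{3/2}\le\phi(a)+y^{3/2}$. Thus $z=e^u-1$ satisfies
\[
\big|z-\E_j[\tfrac12a^2+r]\big|\le2\,\E_j\big[\phi(a)+y^{3/2}\big].
\]
By \eqref{eq:crude}, $0\le z\le\frac12(e^{2u}-1)\le\frac14\E_j[\psi+y]$. Therefore
\[
0\le z-u\le\min\{z,z^2\}\le z^{3/2}\le\E_j\big[5\phi(a)+y^{3/2}\big].
\]
Combine the last two displays and multiply by $\tau_j$ to get
\[
\big|N_j-\E_jN_{j+1}-\tfrac12\tau_j\E_ja_j^2\big|\le\tau_j\,\E_j\big[7\phi(a_j)+3y_j^{3/2}\big].
\]
Take expectations, sum over $j$, and use \eqref{eq:ybound}. Since $7+3\cdot8\cdot23\le600$,
\begin{equation}\label{eq:martingale}
\Big|N_0-\frac12\sum_j\E[\tau_ja_j^2]\Big|\le600\sum_j\E[\tau_j\phi(a_j)].
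\end{equation}

\textbf{Step 4.} Let $\nu_j$ be the law of a pair $(s,t)$ obtained by drawing a cell of $\A_j$ according to $\nu$, and then two independent points from $\nu$ conditioned on that cell. We have $1/\tau_j=\sum_{i\le j}w_i$, and $w_i$ is $\A_i$-measurable. Orthogonality of martingale differences then gives
\[
\sum_j\E[\tau_ja_j^2]=\sum_i\E\big[w_i(v-\E_iv)^2\big]=\frac12\sum_i\int w_i(t)(v_s-v_t)^2\,d\nu_i.
\]
Under $\nu_j$, the variable $a_j(s)$ is the conditional expectation of $(v_s-v_t)/\tau_j(t)$ given the cell of $\A_{j+1}$ containing $s$. As $\phi$ is convex,
\[
\E[\tau_j\phi(a_j)]\le\int\tau_j(t)\,\phi\Big(\frac{v_s-v_t}{\tau_j(t)}\Big)d\nu_j.
\]
Substituting the last two displays into \eqref{eq:martingale} completes the proof. \qed

\end{document}
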